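# MINIMAX SEPARATION RATES FOR TESTING UNIFORMITY WITH DISTANCE-TO-MEASURE SIGNATURES ON HOMOGENEOUS COMPACT SPACES

Claude

*Autonomous unpublished manuscript*

We observe $n$ i.i.d. points on a homogeneous compact metric space and test whether their law is uniform. Alternatives are separated from uniformity by the $L_p$-Wasserstein distance between distance-to-measure signatures with mass parameter $h$. For this problem, Brécheteau (2025) proved a lower bound $n^{-1}$ and, under conditions on the alternative, upper bounds $n^{-1/2}$ or $n^{-1/4}$. Let $\mathrm d_h$, assumed positive, be the constant distance to the uniform measure. For fixed $h$ and $p\in\{1,2\}$, we show that the minimax rate is $n^{-1/2}$ and that her tests attain it with no condition on the alternative. On Ahlfors regular spaces, we determine the rate jointly in $n$ and $h$: for every finite $p$ and every mass $h\ge 1/n$ at which the space is homogeneous, it is $\mathrm d_h(nh)^{-1/2}h^{1/(2\max(p,2))}$. On these spaces, one multiscale test attains the rate for all such $h$ at once, up to an iterated logarithm, which is unavoidable on polynomial ranges of $h$. On the circle, when $h\to0$ and $nh\to\infty$, her homogeneity test misses the rate by a factor of order at least $h^{-1/4}$.

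## 1. Introduction.

1.1. *Tests of uniformity and their separation rates.* On spheres and other compact manifolds, uniformity is classically tested with Sobolev statistics (Beran (1968); Giné (1975); Jupp (2008)) or with nearest neighbour distances (Ebner, Henze and Yukich (2018)). Brécheteau (2025) proposed two families of tests that only require a metric. They rest on the distance-to-measure (DTM) of Chazal, Cohen-Steiner and Mérigot (2011), through the signatures of Brécheteau (2019). They are indexed by a proportion $h$ of neighbours. In her experiments, small values of $h$ work best against multimodal alternatives and large values against unimodal ones. Her separation rates concern a fixed $h$, and her upper and lower bounds do not match.

Matching bounds are known for other notions of separation. For smooth alternatives they go back to Ingster (1993); see Ingster and Suslina (2003) for $L_p$ norms. Adaptation to the smoothness costs an iterated logarithm (Spokoiny (1996); Fromont and Laurent (2006)). On $N$ points, the rate in total variation is $N^{1/4}n^{-1/2}$ (Paninski (2008)); see Kipnis (2026) for sharp constants. Separation in Wasserstein distance between the measures themselves is treated by Deng, Li and Wu (2017) and Lee, Kim and Park (2026). Separation in the ball divergence of Pan et al. (2018) is treated by Banerjee and Ghosh (2022).

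These results do not cover signatures. The DTM is a nonlinear function of the measure, and it ceases to be local where the measure has holes. It is also integrated against the unknown measure, which may be singular.

1.2. *Homogeneous spaces and the distance between signatures.* Let $(\mathscr X,\mathrm d)$ be a compact metric space with at least two points, rescaled to have diameter $1$. We write $\mathrm B_{x,r}$ for open balls, $\mathscr P(\mathscr X)$ for the Borel probability measures, and $\mu(g)=\int g\,\mathrm d\mu$. Under $\mathbb P_\mu$, the points $X_1,\dots,X_n$ are i.i.d. with law $\mu$, and $\hat\mu_n$ is their empirical measure.

DEFINITION 1.1. *For $h_0\in(0,1]$, a measure $\mu_0\in\mathscr P(\mathscr X)$ is $h_0$-uniform if, for every $r>0$, $\min\{h_0,\mu_0(\mathrm B_{x,r})\}$ does not depend on $x$. The space is then called homogeneous. It is (Ahlfors) regular, with constants $A\ge1$ and $m>0$, if moreover*

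$$A^{-1}r^m\le\mu_0(\mathrm B_{x,r})\le Ar^m\qquad\text{for all } x\in\mathscr X,\ 0<r\le1.\tag{1.1}$$

The $h_0$-uniform measures of Brécheteau (2025) satisfy the first condition, and her uniform measures satisfy it with $h_0=1$. We fix such a $\mu_0$ throughout, and assume (1.1) only where stated. Spheres, flat tori, Grassmannians and the Bolza surface are regular, with $m$ their dimension.

Let $l\mapsto\delta_{\mu,l}(x)$ be the quantile function of $\mathrm d(x,X)$ for $X\sim\mu$. The DTM is given by $\mathrm d_{\mu,h}^2(x)=h^{-1}\int_0^h\delta^2_{\mu,l}(x)\,\mathrm dl$, and the *signature* $s_h(\mu)$ is the law of $\mathrm d_{\mu,h}(X)$. For $h\le h_0$, the function $\mathrm d_{\mu_0,h}$ equals a constant $\mathrm d_h$, which is positive unless $\mu_0$ has atoms of mass at least $h$. The $L_p$-Wasserstein distance between signatures is therefore

$$\rho_{p,h}(\mu):=\mathcal W_p(s_h(\mu),s_h(\mu_0))=\|\mathrm d_{\mu,h}-\mathrm d_h\|_{L^p(\mu)}.$$

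DEFINITION 1.2. *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test $\phi$ has level $\alpha$ if $\mathbb P_{\mu_0}(\phi=1)\le\alpha$, and it detects $\mu$ if $\mathbb P_\mu(\phi=0)\le\beta$. The minimax separation radius $\rho^*_{n,h,p}$ is the infimum of the $\rho>0$ for which some test of level $\alpha$ detects every $\mu\in\mathscr P(\mathscr X)$ with $\rho_{p,h}(\mu)\ge\rho$.*

1.3. *Contributions and organisation of the paper.* For i.i.d. samples and fixed $h$, Theorem 3.2 of Brécheteau (2025) treats alternatives whose DTM is bounded away from zero. It gives the rate $n^{-1/2}$ for $p=1$ and $n^{-1/4}$ for $p=2$. The latter becomes $n^{-1/2}$ if the signature has a density satisfying an integrability condition. Her Theorem 3.3 gives the lower bound $n^{-1}$. We improve these results in three steps.

First, Theorem 3.1 closes the gap on every homogeneous space. For fixed $h\le h_0$ with $\mathrm d_h>0$ and $p\in\{1,2\}$, the minimax rate is $n^{-1/2}$, and her tests attain it without either condition.

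Second, on regular spaces we obtain our main result: for every finite $p\ge1$, uniformly in $n$ and $h\in[1/n,h_0]$,

$$\rho^*_{n,h,p}\asymp R_{n,h,p}:=\frac{\mathrm d_h}{\sqrt{nh}}\;h^{1/(2\bar p)},\qquad\bar p=\max(p,2).\tag{1.2}$$

The alternatives need not have a density, and the number $nh$ of neighbours may stay bounded. The rate is attained by a new multiscale test. Proposition 3.1 shows that her homogeneity test does not attain it on the circle.

Third, on regular spaces, a single test attains (1.2) for all $h\in[1/n,h_0]$, up to a factor of order at most $(\log\log n)^{1/(2\bar p)}$. No test avoids this factor on a polynomial range of masses.

Section 2 compares signatures with masses of balls. Section 3 defines the tests and states their rates, and Section 4 lists open questions. The proofs are gathered in the supplement that follows the references. On regular spaces, the constants $c,C>0$ and those implied by $\asymp$ depend only on $A,m,\alpha,\beta$ and a fixed upper bound $p_0\ge2$ for $p$.

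## 2. Signatures and masses of balls.

2.1. *Generalities.* Set $K_{x,r}=(r^2-\mathrm d^2(x,\cdot))_+$ and $r_{\mu,h}(x)=\sup\{r\ge0:\mu(\mathrm B_{x,r})<h\}$. Then $\mathrm d_{\mu,h}\le r_{\mu,h}\le1$. For $h\le h_0$, the function $r_{\mu_0,h}$ equals a constant $r_h$.

LEMMA 2.1. *For $\mu\in\mathscr P(\mathscr X)$, $h\in(0,h_0]$ and $x\in\mathscr X$,*

$$h\,\mathrm d^2_{\mu,h}(x)=\int_0^1(h-\mu(\mathrm B_{x,r}))_+\,2r\,\mathrm dr=\max_{r\ge0}\{hr^2-\mu(K_{x,r})\},\tag{2.1}$$

*and the maximum is attained at $r_{\mu,h}(x)$. With $\nu=\mu-\mu_0$,*

$$h(\mathrm d^2_{\mu,h}(x)-\mathrm d_h^2)\ge-\nu(K_{x,r_h}).\tag{2.2}$$

*If $R\ge r_h$ and $\mu(\mathrm B_{x,R})\ge h$, then*

$$h|\mathrm d^2_{\mu,h}(x)-\mathrm d_h^2|\le\sup_{r\le R}|\nu(K_{x,r})|\le\int_0^R|\nu(\mathrm B_{x,r})|\,2r\,\mathrm dr.\tag{2.3}$$

The last expression in (2.1) is the formula of Rockafellar and Uryasev (2000) for an integrated quantile. We recall the argument in Section S.1.1. On a regular space, (1.1) and (2.1) give $\mathrm d_h\asymp r_h\asymp h^{1/m}$.

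2.2. *Stability results.* The first bound is in the spirit of Chazal, Massart and Michel (2016). It concerns the squared DTM, for which no lower bound on $\mathrm d_{\mu,h}$ is needed.

PROPOSITION 2.1. *For all $\mu\in\mathscr P(\mathscr X)$ and $h\in[1/n,h_0]$,*

$$\mathbb E_\mu\|\mathrm d^2_{\hat\mu_n,h}-\mathrm d^2_{\mu,h}\|^2_{L^2(\hat\mu_n)}\le\frac4{nh}.$$

The proof is in Section S.1.2.

For the rest of Section 2.2, the space is regular. We bound $\rho_{p,h}(\mu)$ by polynomials in $\mu$, because polynomials can be estimated without bias. Let $q$ be the smallest even integer such that

$$q\ge\max\{p_0+1,\ 2(p_0+1)/m,\ 2m+3\}.\tag{2.4}$$

In particular $q\ge4$. For $j\ge0$, put $t_j=2^{-j}$ and $v_j=t_j^m$, and let $J=\max\{j:nv_j\ge1\}$. Choose a maximal $t_j$-separated set $Z_j$ and a Borel partition $(Q_z)_{z\in Z_j}$ of $\mathscr X$ with $Q_z\subset\mathrm B_{z,t_j}$. An index $z$ is always understood together with its level $j$. Put $\mathrm B_z^*=\mathrm B_{z,3t_j}$ and

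$$\mathcal G_z=\{\mathbf 1_{\mathrm B_z^*}\}\cup\{t_j^{-2}K_{x,r}:x\in Q_z,\ 0\le r\le2t_j\}.$$

LEMMA 2.2. *For each $z$, there is a probability measure $\pi_z$ on a countable set of Borel functions $g$ with $|g|\le\mathbf 1_{\mathrm B^*_z}$ such that, for every finite signed measure $\nu$,*

$$\sup_{g\in\mathcal G_z}\nu(g)^q\le C\int\nu(g)^q\,\mathrm d\pi_z(g).$$

The measure $\pi_z$ is built by classical chaining in Section S.1.3.

DEFINITION 2.1. *Let $\theta_j(g)=\sqrt{n/v_j}\,(\mu-\mu_0)(g)$, and let $\sigma_j$ be the probability measure with density $r/(2t_j^2)$ on $[0,2t_j]$. The energy of $\mu$ at level $j$ is $\mathcal E_j(\mu)=\sum_{z\in Z_j}(a_z+b_z)$, where*

$$a_z=\int\theta_j(g)^q\,\mathrm d\pi_z(g),\qquad b_z=\frac1{v_j}\int_{Q_z}\int\theta_j(\mathbf 1_{\mathrm B_{x,r}})^2\,\mathrm d\sigma_j(r)\,\mathrm d\mu(x).$$

The terms $b_z$ are a localised, one-sample analogue of the ball divergence of Pan et al. (2018), and they control small deviations of the DTM. The terms $a_z$ control large deviations, clusters and holes.

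For $h\in(0,1]$, let $j(h)$ be the largest $j$ with $v_j\ge2Ah$, and $j(h)=0$ if there is none. Then $h\le v_{j(h)}\le2^{m+1}Ah$, so $j(h)\le J$ when $h\ge1/n$.

PROPOSITION 2.2. *On a regular space, for all $\mu\in\mathscr P(\mathscr X)$, $h\in[1/n,h_0]$ and $p\in[2,p_0]$,*

$$\left(\frac{\sqrt{nh}}{\mathrm d_h}\,\rho_{p,h}(\mu)\right)^p\le Ch\sum_{l=0}^{j(h)}2^{-l}\,\mathcal E_{j(h)-l}(\mu).\tag{2.5}$$

This deterministic inequality is the main step towards (1.2). It is proved in Section S.1.4.

2.3. *Discrimination properties.* Here the space need not be regular. Let $h\le h_0$ with $\mathrm d_h>0$. All balls of radius $r_h/8$ have the same $\mu_0$-mass $V\in(0,h)$. Call pairs of points $(z_i,z_i')_{i\le N}$ *admissible* if $\mathrm d(z_i,z_i')\ge r_h$ and points of different pairs are at distance at least $2r_h$. A single pair at distance $1$ is always admissible. The functions

$$f_i=\mathbf 1_{\mathrm B_{z_i,r_h/8}}-\mathbf 1_{\mathrm B_{z'_i,r_h/8}}$$

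then have disjoint supports and mean zero under $\mu_0$.

PROPOSITION 2.3. *Let $0<\epsilon\le1/2$, let $\omega\in\{-1,0,1\}^N$ have $S$ nonzero coordinates, and let $\mu=(1+\epsilon\sum_i\omega_if_i)\mu_0$. Then, for every $p\ge1$,*

$$\rho_{p,h}(\mu)\ge\frac{\epsilon\,r_hV}{6h}\left(\frac{SV}2\right)^{1/p}.$$

The proof is in Section S.1.5.

## 3. Minimax tests for uniformity.

3.1. *Definition of the tests.*

3.1.1. *The two signature tests.* Let $\bar s$ be the barycenter signature, which minimises $s\mapsto\mathbb E_{\mu_0}\mathcal W_2^2(s,s_h(\hat\mu_n))$. The tests $\phi^{\rm hom}_{n,h}$ and $\phi^{\rm iid}_{n,h}$ of Brécheteau (2025) use the respective statistics

$$T^{\rm hom}_{n,h}=\mathcal W_1(s_h(\hat\mu_n),s_h(\mu_0)),\qquad T^{\rm iid}_{n,h}=\mathcal W_2(s_h(\hat\mu_n),\bar s).$$

Each test rejects when its statistic exceeds its $(1-\alpha)$-quantile under $\mathbb P_{\mu_0}$.

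3.1.2. *A multiscale test on regular spaces.* Let $\lambda=n/(2q)$. Order the sample uniformly at random and draw independent Poisson variables $M_1,\dots,M_q$ with mean $\lambda$. If $\sum_kM_k\le n$, take consecutive blocks $\Pi_1,\dots,\Pi_q$ of these sizes from the sample, and set

$$Y_{j,k}(g)=\sqrt{\frac n{v_j}}\Big(\frac1\lambda\sum_{x\in\Pi_k}g(x)-\mu_0(g)\Big),\qquad W_j(x)=\int Y_{j,1}(\mathbf 1_{\mathrm B_{x,r}})\,Y_{j,2}(\mathbf 1_{\mathrm B_{x,r}})\,\mathrm d\sigma_j(r).$$

Points are counted with multiplicity. We estimate the energy by $\hat{\mathcal E}_j=\sum_{z\in Z_j}(\hat a_z+\hat b_z)$, where

$$\hat a_z=\int\prod_{k=1}^qY_{j,k}(g)\,\mathrm d\pi_z(g),\qquad\hat b_z=\frac1{\lambda v_j}\sum_{x\in\Pi_3\cap Q_z}W_j(x).$$

Choose a reference mass $h_*\in(0,1]$ and a threshold $\tau\geq1$, and put $L_j=\log(e+|j-j(h_*)|)$. Let $\psi=1$ if $\sum_kM_k\le n$ and

$$\hat{\mathcal E}_j>\tau\sqrt{L_j/v_j}\quad\text{for some }j\le J,\tag{3.1}$$

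and let $\psi=0$ otherwise. The *multiscale test* $\phi^{\rm ms}_{n,h_*}$ rejects when $\mathbb P(\psi=1\mid\hat\mu_n)>1/2$. This probability is taken over the ordering and the block sizes, so the test is a nonrandomised function of $\hat\mu_n$.

3.2. *Separation rates.*

3.2.1. *The rate for a fixed mass on any homogeneous space.*

THEOREM 3.1. *Let $h\in(0,h_0]$ satisfy $\mathrm d_h>0$.*

(i) *There is $C$, depending only on $\alpha$ and $\beta$, such that for all $n\ge1/h$:*

- *$\phi^{\rm hom}_{n,h}$ detects every $\mu\in\mathscr P(\mathscr X)$ with $\rho_{1,h}(\mu)\ge C/(\mathrm d_h\sqrt{nh})$;*
- *$\phi^{\rm iid}_{n,h}$ detects every $\mu\in\mathscr P(\mathscr X)$ with $\rho_{2,h}(\mu)\ge C/(\mathrm d_h\sqrt{nh})$.*

(ii) *For every $\gamma\in(0,1)$ there is $c>0$, depending on $\gamma$, $h$ and the space, with the following property. For each $n$, some $\mu$ with $\rho_{1,h}(\mu)\ge c/\sqrt n$ satisfies $\mathbb P_{\mu_0}(\phi=1)+\mathbb P_\mu(\phi=0)\ge1-\gamma$ for every test $\phi$.*

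*Hence, for fixed $h$ and $p\in\{1,2\}$, $\rho^*_{n,h,p}$ is of exact order $n^{-1/2}$.*

The proof is in Section S.2.1.

3.2.2. *An upper bound for all masses on regular spaces.*

THEOREM 3.2. *On a regular space, there are constants $\tau$ and $C$ such that, for all $n$ and $h_*\in(0,1]$, the test $\phi^{\rm ms}_{n,h_*}$ has level $\alpha$ and detects every $\mu\in\mathscr P(\mathscr X)$ that satisfies*

$$\rho_{p,h}(\mu)\ge C\,R_{n,h,p}\,\big[\log(e+|\log(h/h_*)|)\big]^{1/(2\bar p)}\tag{3.2}$$

*for at least one $h\in[1/n,h_0]$ and one $p\in[1,p_0]$.*

The proof is in Section S.2.2. When $h$ is known, the choice $h_*=h$ removes the last factor. The choice $h_*=1$ gives an adaptive test. It has the rate $n^{-1/2}$ at every fixed $h$, and it loses at most a factor of order $(\log\log n)^{1/(2\bar p)}$ on $[1/n,h_0]$.

3.2.3. *Matching lower bounds on regular spaces.*

THEOREM 3.3. *Let the space be regular and let $p\in[1,\infty)$.*

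(i) *For every $\gamma\in(0,1)$ there is $c=c(A,m,\gamma)>0$ such that, for all $n$, all $h\in[1/n,h_0]$ and every test $\phi$,*

$$\mathbb P_{\mu_0}(\phi=1)+\sup_{\mu:\ \rho_{p,h}(\mu)\ge cR_{n,h,p}}\mathbb P_\mu(\phi=0)\ge1-\gamma.$$

(ii) *There is $c=c(A,m)>0$ with the following property. Given $0<\gamma_1<\gamma_2\le1$, let $\mathrm H_{1,n}$ be the set of $\mu$ such that*

$$\rho_{p,h}(\mu)\ge c\,R_{n,h,p}(\log\log n)^{1/(2\bar p)}\quad\text{for some }h\in[n^{-\gamma_2},n^{-\gamma_1}].$$

*Then $\inf_\phi\{\mathbb P_{\mu_0}(\phi=1)+\sup_{\mu\in\mathrm H_{1,n}}\mathbb P_\mu(\phi=0)\}\to1$ as $n\to\infty$.*

The proof, in Section S.2.3, applies Ingster's mixture method to the measures of Proposition 2.3. As in Ingster and Suslina (2003), the prior is dense for $p\le2$ and sparse for $p>2$. Part (ii) also averages over scales, as in Spokoiny (1996).

Theorem 3.2 with $h_*=h$ and Theorem 3.3(i) with $\gamma<1-\alpha-\beta$ give (1.2).

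COROLLARY 3.1. *On a regular space, uniformly in $n$, $h\in[1/n,h_0]$ and $p\in[1,p_0]$,*

$$\rho^*_{n,h,p}\asymp\begin{cases}n^{-1/2}\,h^{\frac1m-\frac14},&p\le2,\\[2pt] n^{-1/2}\,h^{\frac1m-\frac12+\frac1{2p}},&p\ge2.\end{cases}$$

3.3. *The homogeneity test on the circle.* The next result explains why a new test is used when $h$ is small.

PROPOSITION 3.1. *Let $\mathscr X$ be the circle with its geodesic distance, and let $h=h_n$ satisfy $h\to0$ and $nh\to\infty$. For large $n$ there are measures $\mu^{(n)}$ such that*

$$\rho_{1,h}(\mu^{(n)})=\frac{\mathrm d_h}{20\sqrt{nh}}=\frac{h^{-1/4}}{20}R_{n,h,1}\qquad\text{and}\qquad\mathbb P_{\mu^{(n)}}(\phi^{\rm hom}_{n,h}=1)\to0.$$

These measures are made of regularly spaced pairs of atoms. Their empirical DTM fluctuates less than that of a uniform sample, and this hides the shift of the signature. The proof is in Section S.2.4.

## 4. Conclusions and perspectives.

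For i.i.d. samples, the two signature tests have the optimal rate at any fixed $h\le h_0$ with $\mathrm d_h>0$. On regular spaces, we have also found how the minimax radius depends on $h\in[1/n,h_0]$ and on finite $p$, and what adaptation to $h$ costs.

We have not treated the dependent alternatives in Theorem 3.2 of Brécheteau (2025). We do not know whether $\phi^{\rm iid}_{n,h}$ attains (1.2) as $h\to0$. The multiscale test was designed for its guarantees, and a practical implementation remains to be developed.

# SUPPLEMENT: PROOFS

On a regular space, we use the following consequences of (1.1), obtained by comparing volumes. For $t\le2$ and $R\ge t$, a $t$-separated subset of a ball of radius $R$ has at most $C(R/t)^m$ points. A maximal $t$-separated subset of $\mathscr X$ has cardinality of order $t^{-m}$.

## S.1. Proofs for Section 2.

S.1.1. *Proof of Lemma 2.1.* For all but countably many $r$, the set $\{l\in(0,h):\delta_{\mu,l}(x)>r\}$ has length $(h-\mu(\mathrm B_{x,r}))_+$. Fubini's theorem gives the first equality in (2.1). It also gives

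$$hr^2-\mu(K_{x,r})=\int_0^r(h-\mu(\mathrm B_{x,t}))\,2t\,\mathrm dt.\tag{S.1}$$

The integrand is positive before $r_{\mu,h}(x)$ and nonpositive after it, which completes the proof of (2.1). Evaluating at $r=r_h$ gives (2.2). Under the assumptions of (2.3), the maxima for $\mu$ and for $\mu_0$ are both attained in $[0,R]$. This gives the first inequality of (2.3), and (S.1) gives the second. ∎

S.1.2. *Proof of Proposition 2.1.* If $S$ is binomial with parameters $n$ and $F$, then

$$\|(h-S/n)_+-(h-F)_+\|_{L^2}\le\sqrt{h/n}.$$

For $F\le h$, this follows from $\operatorname{Var}(S/n)\le h/n$. For $F>h$, it holds because $(h-S/n)_+$ is stochastically smaller than when $F=h$.

Condition on $X_1=x$. Replacing $X_1$ by an independent draw from $\mu$ changes $\hat\mu_n(\mathrm B_{x,r})$ by at most $1/n\le\sqrt{h/n}$, and turns it into such a variable $S/n$ with $F=\mu(\mathrm B_{x,r})$. By (2.1) and Minkowski's inequality, $\mathrm d^2_{\hat\mu_n,h}(x)-\mathrm d^2_{\mu,h}(x)$ has conditional $L^2$ norm at most $2/\sqrt{nh}$. We conclude by exchangeability. ∎

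S.1.3. *Proof of Lemma 2.2.* The elements of $\mathcal G_z$ are bounded by $4\cdot\mathbf 1_{\mathrm B_z^*}$. For $r,r'\le2t_j$,

$$\|K_{x,r}-K_{x',r'}\|_\infty\le4t_j\,(\mathrm d(x,x')+|r-r'|).$$

Hence, for each $l\ge0$, the class $\mathcal G_z$ contains a $2^{-l}$-net $\mathcal N_l$ for the supremum norm with at most $C2^{l(m+1)}$ elements. Set $\mathcal H_0=\{g/4:g\in\mathcal N_0\}$. For $l\ge1$, set $\mathcal H_l=\{2^{l-1}(g-g^-):g\in\mathcal N_l\}$, where $g^-$ is an element of $\mathcal N_{l-1}$ nearest to $g$. All these functions are bounded in absolute value by $\mathbf 1_{\mathrm B_z^*}$.

By telescoping and the density of $\bigcup_l\mathcal N_l$,

$$\sup_{g\in\mathcal G_z}|\nu(g)|\le4\sum_{l\ge0}2^{-l}\max_{g\in\mathcal H_l}|\nu(g)|\le C\sup_{l\ge0}2^{-l/2}\max_{g\in\mathcal H_l}|\nu(g)|.$$

The $q$-th power of the right side is at most $C\sum_l2^{-lq/2}\sum_{g\in\mathcal H_l}\nu(g)^q$. Since $q\ge2m+3$, the total weight $\sum_l2^{-lq/2}|\mathcal H_l|$ is at most $C$. Normalising the weights defines $\pi_z$. ∎

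We record one consequence. For $j\le J$ we have $\sqrt{v_j/n}\le v_j$. Applying the lemma to $\mathbf 1_{\mathrm B_z^*}\in\mathcal G_z$ therefore gives

$$w_z:=1+\mu(\mathrm B_z^*)/v_j\le C(1+a_z^{1/q}),\qquad z\in Z_j.\tag{S.2}$$

S.1.4. *Proof of Proposition 2.2.* Write $j=j(h)$. Then $v_j\asymp h$, $t_j\asymp\mathrm d_h$ and $2t_j\ge r_h$. We must bound $\int U^p\,\mathrm d\mu$, where

$$U=\frac{\sqrt{nh}}{\mathrm d_h}|\mathrm d_{\mu,h}-\mathrm d_h|\le\frac{\sqrt{nh}}{\mathrm d_h^2}|\mathrm d^2_{\mu,h}-\mathrm d^2_h|.$$

*Points outside the holes.* Let $G=\{x:\mu(\mathrm B_{x,2t_j})\ge h\}$. For $z\in Z_j$ and $x\in G\cap Q_z$, apply (2.3) with $R=2t_j$. Lemma 2.2 and Jensen's inequality give, respectively,

$$U(x)\le Ca_z^{1/q},\qquad U(x)^2\le C\int\theta_j(\mathbf 1_{\mathrm B_{x,r}})^2\,\mathrm d\sigma_j(r).$$

If $U\le1$ on $G\cap Q_z$, then $U^p\le U^2$ there, so $\int_{G\cap Q_z}U^p\,\mathrm d\mu\le Cv_jb_z$. Otherwise $a_z\ge c$, and (S.2) together with $q\ge p+1$ gives

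$$\int_{G\cap Q_z}U^p\,\mathrm d\mu\le Cv_jw_za_z^{p/q}\le Cv_ja_z.$$

Summing over $z$ yields $\int_GU^p\,\mathrm d\mu\le Ch\,\mathcal E_j(\mu)$.

*Points in the holes.* If $j=0$, then $G=\mathscr X$ and we are done. Assume $j\ge1$, so that $v_j\ge2Ah$. The complement of $G$ is the union, over $1\le i\le j$, of the sets

$$H_i=\{x:\mu(\mathrm B_{x,2t_i})<h\le\mu(\mathrm B_{x,4t_i})\}.$$

On $H_i$, both $\mathrm d_{\mu,h}$ and $\mathrm d_h$ are at most $4t_i$. Hence $U\le C\sqrt{nh}\,2^{j-i}$ on $H_i$.

Let $z\in Z_i$ be such that $Q_z$ contains a point $x\in H_i$. Then $Q_z\subset\mathrm B_{x,2t_i}$, so $\mu(Q_z)<h$. The function $g=t_i^{-2}K_{x,2t_i}\in\mathcal G_z$ satisfies

$$\mu(g)\le4h\le2v_i/A,\qquad\mu_0(g)\ge3\mu_0(\mathrm B_{x,t_i})\ge3v_i/A.$$

Thus $|\theta_i(g)|\ge\sqrt{nv_i}/A$. By Lemma 2.2, (2.4) and $nh\ge1$,

$$a_z\ge c\,(nv_i)^{q/2}\ge c\,(nh)^{p/2}\,2^{(j-i)(p+1)}.$$

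It follows that $\int_{H_i\cap Q_z}U^p\,\mathrm d\mu\le Ch\,2^{-(j-i)}a_z$. Summing over $z\in Z_i$ and over $i$ proves (2.5). ∎

S.1.5. *Proof of Proposition 2.3.* Let $x$ lie in one of the $S$ balls on which the density is $1-\epsilon$. The function $K_{x,r_h}$ is at least $15r_h^2/16$ on this ball. It is at most $7r_h^2/16$ on the other ball of the same pair, and it vanishes on the balls of the other pairs. By (2.2),

$$\mathrm d^2_{\mu,h}(x)\ge\mathrm d_h^2+t,\qquad t=\frac{\epsilon Vr_h^2}{2h}\le\frac{r_h^2}4.$$

Since $\mathrm d_h\le r_h$, we get $\mathrm d_{\mu,h}(x)-\mathrm d_h\ge\sqrt{\mathrm d_h^2+t}-\mathrm d_h\ge t/(3r_h)$. These $S$ balls have total $\mu$-mass at least $SV/2$, and the bound follows. ∎

## S.2. Proofs for Section 3.

The lower bounds use the standard second moment inequality. If a mixture of laws $\mu^{\otimes n}$, with $\mu\in\mathrm H$, has density $\Lambda$ with respect to $\mu_0^{\otimes n}$, then every test satisfies

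$$\mathbb P_{\mu_0}(\phi=1)+\sup_{\mu\in\mathrm H}\mathbb P_\mu(\phi=0)\ge1-\tfrac12\mathbb E_{\mu_0}|\Lambda-1|\ge1-\tfrac12(\mathbb E_{\mu_0}\Lambda^2-1)^{1/2}.\tag{S.3}$$

S.2.1. *Proof of Theorem 3.1.* (i) Put

$$\eta=\frac1{\mathrm d_h\sqrt{nh}}\ge n^{-1/2},\qquad\Delta=\frac1{\mathrm d_h}\|\mathrm d^2_{\hat\mu_n,h}-\mathrm d^2_{\mu,h}\|_{L^2(\hat\mu_n)}.$$

By Proposition 2.1, $\mathbb E_\mu\Delta^2\le4\eta^2$.

When $\mu=\mu_0$, we have $T^{\rm hom}_{n,h}\le\rho_{2,h}(\hat\mu_n)\le\Delta$. The minimality of $\bar s$ then gives $\mathbb E_{\mu_0}(T^{\rm iid}_{n,h})^2\le4\eta^2$. By Markov's inequality, both critical values are at most $2\eta/\sqrt\alpha$. Taking expectations in the triangle inequality also gives $\mathcal W_2(\bar s,s_h(\mu_0))\le4\eta$. So, for every sample,

$$T^{\rm hom}_{n,h}=\rho_{1,h}(\hat\mu_n),\qquad T^{\rm iid}_{n,h}\ge\rho_{2,h}(\hat\mu_n)-4\eta.\tag{S.4}$$

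For all $a,b\ge0$,

$$|b-\mathrm d_h|\le2|a-\mathrm d_h|+2|a^2-b^2|/\mathrm d_h.$$

Indeed, if $a+b\ge\mathrm d_h/2$, then $|a-b|\le2|a^2-b^2|/\mathrm d_h$. Otherwise $|b-\mathrm d_h|\le\mathrm d_h\le2|a-\mathrm d_h|$. With $u=\mathrm d_{\mu,h}-\mathrm d_h$ and $p\in\{1,2\}$, this yields

$$\|u\|_{L^p(\hat\mu_n)}\le2\rho_{p,h}(\hat\mu_n)+2\Delta.$$

Suppose that $\rho=\rho_{p,h}(\mu)\ge C\eta$ with $C\ge8/\beta$. Since $|u|\le1$, the variable $\hat\mu_n(|u|^p)$ has mean $\rho^p$ and variance at most $\rho^p/n$. It falls below $\rho^p/2$ with probability at most $4/(n\rho^p)\le4/C\le\beta/2$. Hence, with probability at least $1-\beta$,

$$\rho_{p,h}(\hat\mu_n)\ge\rho/4-2\eta\sqrt{2/\beta}.$$

For $C$ large enough in terms of $\alpha$ and $\beta$, the right side exceeds $4\eta+2\eta/\sqrt\alpha$. By (S.4), the corresponding test rejects.

(ii) Take one admissible pair and $\mu=(1+\kappa n^{-1/2}f_1)\mu_0$ with $0<\kappa\le1/2$. Proposition 2.3 gives $\rho_{1,h}(\mu)\ge\kappa r_hV^2/(12h\sqrt n)$. Moreover $\mathbb E_{\mu_0}\Lambda^2\le(1+\kappa^2/n)^n\le e^{\kappa^2}$. Choose $\kappa$ small and apply (S.3). The final assertion of the theorem follows from $\rho_{1,h}\le\rho_{2,h}$. ∎

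S.2.2. *Proof of Theorem 3.2.*

*Step 1: reduction to Poisson processes.* If $n<8/\beta$, then $R_{n,h,p}\ge c$, so no $\mu$ satisfies (3.2) once $C$ is large. The power therefore needs to be studied only for $n\ge8/\beta$. In that case, Chebyshev's inequality gives $\mathbb P(\sum_kM_k>n)\le2/n\le\beta/4$.

Extend the ordered sample to an infinite i.i.d. sequence. The blocks $\Pi_k$ are then always defined, and they are independent Poisson processes with intensity $\lambda\mu$. By Markov's inequality, each error probability of $\phi^{\rm ms}_{n,h_*}$ is at most twice that of $\psi$. It thus suffices to show that, in the Poisson model, the event (3.1) has probability at most $\alpha/2$ under $\mu_0$ and at least $1-\beta/4$ under (3.2).

*Step 2: mean and variance in one cell.* Fix $j\le J$ and $z\in Z_j$. If $|g|\le\mathbf 1_{\mathrm B_z^*}$, then $Y_{j,k}(g)$ has mean $\theta=\theta_j(g)$ and variance $\varsigma^2=2q\mu(g^2)/v_j\le2qw_z$. By independence of the blocks, $\hat a_z$ and $\hat b_z$ are unbiased for $a_z$ and $b_z$. For $k\le q$,

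$$\operatorname{Var}\big(Y_{j,1}(g)\cdots Y_{j,k}(g)\big)=(\theta^2+\varsigma^2)^k-\theta^{2k}\le C(w_z\theta^{2k-2}+w_z^k).\tag{S.5}$$

Take $k=q$ and integrate standard deviations against $\pi_z$. The inequalities of Minkowski and Hölder give

$$\operatorname{Var}\hat a_z\le C(w_za_z^{2-2/q}+w_z^q).$$

For $x\in Q_z$, let $\overline W(x)=\mathbb EW_j(x)$. Then $\int_{Q_z}\overline W\,\mathrm d\mu=v_jb_z$. The balls in the definition of $W_j(x)$ lie in $\mathrm B_z^*$, so $0\le\overline W\le Cnv_jw_z^2$. By (S.5) with $k=2$ and Jensen's inequality, $\operatorname{Var}W_j(x)\le C(w_z\overline W(x)+w_z^2)$. Conditioning on $\Pi_1$ and $\Pi_2$, we obtain

$$\begin{aligned}\operatorname{Var}\hat b_z&=\operatorname{Var}\Big(\frac1{v_j}\int_{Q_z}W_j\,\mathrm d\mu\Big)+\frac1{\lambda v_j^2}\int_{Q_z}\mathbb EW_j^2\,\mathrm d\mu\\&\le\Big(w_z+\frac1{\lambda v_j}\Big)\frac1{v_j}\int_{Q_z}\operatorname{Var}W_j\,\mathrm d\mu+\frac1{\lambda v_j^2}\int_{Q_z}\overline W^2\,\mathrm d\mu\\&\le C(w_z^2b_z+w_z^4).\end{aligned}$$

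Here we used $\mu(Q_z)\le v_jw_z$ and $\lambda v_j\ge1/(2q)$. By (S.2) and $q\ge4$, the two variance bounds combine into

$$\operatorname{Var}(\hat a_z+\hat b_z)\le C\big(1+(a_z+b_z)^{2-1/q}\big).\tag{S.6}$$

*Step 3: summing over cells.* The variable $\hat a_z+\hat b_z$ depends only on the restrictions of the processes to $\mathrm B_z^*$. Each of these balls meets at most $C$ others of the same level. A greedy colouring therefore splits $Z_j$ into a bounded number of classes, within each of which the variables are independent. Since $|Z_j|\le C/v_j$, (S.6) gives

$$\operatorname{Var}\hat{\mathcal E}_j\le C\big(v_j^{-1}+\mathcal E_j(\mu)^{2-1/q}\big).\tag{S.7}$$

*Step 4: the level.* Let $\mu=\mu_0$. For $|g|\le\mathbf 1_{\mathrm B_z^*}$, the variable $Y_{j,k}(g)$ is centred, with variance at most $C$ and fourth cumulant at most $C/(nv_j)\le C$. Its $L^4$ norm is therefore bounded. By independence and Minkowski's inequality, so are the $L^4$ norms of $\hat a_z$ and $W_j(x)$. Conditioning on $\Pi_3$ gives

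$$\|\hat b_z\|_{L^4}\le\frac C{\lambda v_j}\,\big\|\#(\Pi_3\cap Q_z)\big\|_{L^4}\le C.$$

The Fuk–Nagaev inequality (Nagaev (1979), Corollary 1.8) states that, for independent centred variables $\xi_i$ and $y>0$,

$$\mathbb P\Big(\sum_i\xi_i\ge y\Big)\le C_0\,y^{-4}\sum_i\mathbb E\xi_i^4+\exp\Big(-\frac{c_0y^2}{\sum_i\mathbb E\xi_i^2}\Big),$$

with universal constants $c_0,C_0>0$. Applying it to each colour class gives

$$\mathbb P_{\mu_0}\big(\hat{\mathcal E}_j>\tau\sqrt{L_j/v_j}\big)\le C\tau^{-4}v_j+C(e+|j-j(h_*)|)^{-c\tau^2}.$$

The sum of these bounds over $j$ tends to $0$ as $\tau\to\infty$, uniformly in $n$ and $h_*$. Fix $\tau$ so that it is at most $\alpha/2$.

*Step 5: the power.* Let $\tau'\ge2\tau$, and suppose that $\mathcal E_j(\mu)\ge\tau'\sqrt{L_j/v_j}$ for some $j\le J$. By (S.7) and Chebyshev's inequality, (3.1) fails with probability at most $C(\tau'^{-2}+\tau'^{-1/q})$. Fix $\tau'$ so that this is at most $\beta/4$.

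Suppose instead that $\mathcal E_j(\mu)<\tau'\sqrt{L_j/v_j}$ for all $j\le J$. Let $h\in[1/n,h_0]$. We have $L_{j(h)-l}\le(1+l)L_{j(h)}$ and $v_{j(h)-l}\ge h$. Proposition 2.2 then gives, for $2\le p\le p_0$,

$$\rho_{p,h}(\mu)\le C\,\frac{\mathrm d_h}{\sqrt{nh}}\,(hL_{j(h)})^{1/(2p)}.$$

Moreover $L_{j(h)}\le C\log(e+|\log(h/h_*)|)$, and $\rho_{p,h}\le\rho_{2,h}$ for $p\le2$. So (3.2) fails for every $h$ and $p$ if its constant is large enough. ∎

S.2.3. *Proof of Theorem 3.3.*

*The priors.* Let $h\in[1/n,h_0]$. Group the points of a maximal $2r_h$-separated set into pairs, discarding one point if necessary. If this set is a singleton, use one pair at distance $1$ instead. In both cases we obtain $N\asymp1/h$ admissible pairs, and $V\asymp h$.

Let $1\le L\le N$ and $0<\kappa\le1/4$. Set $S=N$ if $p\le2$, and $S=\lceil\sqrt{NL}\rceil$ if $p>2$. Put

$$\epsilon^2=\frac{\kappa\sqrt{NL}}{S\,nh}\le\frac\kappa{nh}\le\frac14.$$

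Choose $S$ disjoint groups of $D=\lfloor N/S\rfloor\ge N/(2S)$ indices. Independently in each group, pick one index uniformly and give it a uniform sign $\omega_i$. Set the other coordinates of $\omega$ to zero, and let $g=\epsilon\sum_i\omega_if_i$. Since $V\le h$,

$$\mu_0(g^2)\le2\kappa\sqrt{NL}/n.\tag{S.8}$$

By Proposition 2.3, every measure $\mu=(1+g)\mu_0$ obtained in this way satisfies

$$\rho_{p,h}(\mu)\ge c\,\epsilon\,\mathrm d_h(S/N)^{1/p}\ge c'\sqrt\kappa\,R_{n,h,p}\,L^{1/(2\bar p)},\tag{S.9}$$

where $c$ and $c'$ depend only on $A$ and $m$. Let $\Lambda_h$ be the density of the corresponding mixture of laws $\mu^{\otimes n}$.

*Second moments.* Consider masses $h\ge h'$ with the same $L$ and $\kappa$, and independent draws $g$ and $g'$. Primes refer to $h'$. Then

$$\mathbb E_{\mu_0}\Lambda_h\Lambda_{h'}=\mathbb E(1+\mu_0(gg'))^n\le\mathbb E\exp\Big(\sum_i\omega_i'y_i\Big),\qquad y_i=n\epsilon'\mu_0(gf_i').$$

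We have $|y_i|\le2n\epsilon\epsilon'h'\le2\kappa\le1$, so $\cosh y_i\le1+y_i^2$. Given $g$, the expectation over $\omega'$ factorises over the groups and is at most $\exp(\sum_iy_i^2/D')$. The functions $f_i'$ are orthogonal in $L^2(\mu_0)$, with squared norms at most $2h'$. Bessel's inequality and (S.8) give

$$\sum_iy_i^2\le2h'n^2\epsilon'^2\mu_0(g^2)\le4\kappa^2L\sqrt{NN'}/S'.$$

Consequently,

$$\mathbb E_{\mu_0}\Lambda_h\Lambda_{h'}\le\exp\big(8\kappa^2L\sqrt{N/N'}\big).\tag{S.10}$$

*Conclusion.* For (i), take $h'=h$, $L=1$ and $\kappa$ small, and combine (S.3), (S.9) and (S.10).

For (ii), take $L=\log\log n$, $\kappa=1/8$ and

$$h_i=n^{-\gamma_1}e^{-i\sqrt{\log n}},\qquad1\le i\le I=\lfloor(\gamma_2-\gamma_1)\sqrt{\log n}\rfloor.$$

These masses lie in $[n^{-\gamma_2},n^{-\gamma_1}]$. For large $n$, each of them is at most $h_0$ and satisfies $1\le L\le N$. By (S.9), all the priors are supported on $\mathrm H_{1,n}$. By (S.10), the density $\Lambda=I^{-1}\sum_i\Lambda_{h_i}$ satisfies

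$$\mathbb E_{\mu_0}\Lambda^2\le\frac{(\log n)^{1/8}}I+\exp\big(CLe^{-\sqrt{\log n}/2}\big)\longrightarrow1.$$

We conclude with (S.3). ∎

S.2.4. *Proof of Proposition 3.1.* With diameter $1$, the circle is $\mathbb R/2\mathbb Z$. We have $\mu_0(\mathrm B_{x,r})=r$ for $r\le1$, so $r_h=h$ and $\mathrm d_h=h/\sqrt3$. Let $\mathsf Z$ be a standard normal variable, and put

$$\xi_i=\frac{\sqrt{nh}}{\mathrm d_h}\big(\mathrm d_{\hat\mu_n,h}(X_i)-\mathrm d_h\big),\qquad T=\frac{\sqrt{nh}}{\mathrm d_h}\,T^{\rm hom}_{n,h}=\frac1n\sum_i|\xi_i|.$$

*Under the null.* Condition on distinct values of $X_1$ and $X_2$, and let $x$ be one of them. Since $nh\to\infty$, the radius $\hat r=r_{\hat\mu_n,h}(x)$ satisfies $\hat r/h\to1$ in probability. By (2.1), (S.1) and the monotonicity of masses of balls,

$$\big|h(\mathrm d^2_{\hat\mu_n,h}(x)-\mathrm d_h^2)+(\hat\mu_n-\mu_0)(K_{x,h})\big|\le|\hat r^2-h^2|\,|\hat\mu_n(\mathrm B_{x,h})-h|=o_{\mathbb P}\big(h^2\sqrt{h/n}\big).$$

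We have $\mu_0(K_{x,h})=2h^3/3$ and $\mu_0(K_{x,h}^2)=8h^5/15$. Linearising the square root gives, for $i=1,2$,

$$\xi_i=-\tfrac32\sqrt n\,h^{-5/2}(\hat\mu_n-\mu_0)(K_{X_i,h})+o_{\mathbb P}(1).$$

The two kernels eventually have disjoint supports, and each observation contributes $O((nh)^{-1/2})$. By Lindeberg's theorem, $(\xi_1,\xi_2)$ converges in law to two independent copies of $\sqrt{6/5}\,\mathsf Z$. By exchangeability, $n^{-1}\sum_i\min(|\xi_i|,y)$ converges in $L^2$ to $\mathbb E\min(\sqrt{6/5}\,|\mathsf Z|,y)$ for every $y>0$. The lower limit of the critical value of $T$ is therefore at least

$$\sqrt{6/5}\;\mathbb E|\mathsf Z|>0.87.$$

*Under the alternative.* Put $M=\lceil5/(6h)\rceil$, $a=1/(2M)$ and

$$t=\frac{\mathrm d_h}{\sqrt{1-a/h}}\Big(1+\frac1{20\sqrt{nh}}\Big).$$

Then $a/h\to3/5$ and $t/h\to\sqrt{5/6}$. Let $\mu=\mu^{(n)}$ give mass $a$ to each of the points $4al$ and $4al+t$, for $0\le l<M$. For large $n$, we have $2t<4a$ and $2a\ge1.1h$. At any atom $x$,

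$$\mu(\mathrm B_{x,r})=a\quad(0<r\le t),\qquad\mu(\mathrm B_{x,r})\ge\max(2a,\,r-4a)\ge r/3\quad(t<r\le1).$$

By (2.1), $\mathrm d_{\mu,h}(x)=t\sqrt{1-a/h}$. This gives the stated value of $\rho_{1,h}(\mu)$.

Write $\hat m_i=\hat\mu_n(\{X_i\})$. By (2.1) again,

$$\mathrm d^2_{\hat\mu_n,h}(X_i)=t^2(1-\hat m_i/h)_++e_i,$$

where $e_i\ge0$ collects the radii $r>t$. Chernoff's bound gives $\mathbb Ee_i\le\int_t^\infty e^{-cnr}\,2r\,\mathrm dr=O(h^2e^{-c'nh})$. For $y\in[2/5,1]$ and all real $u$,

$$\big|\sqrt{(y+u)_+}-\sqrt y-u/(2\sqrt y)\big|\le Cu^2.$$

Apply this with $y=1-a/h$ and $u=(a-\hat m_i)/h$, and put $\zeta_i=\sqrt{n/a}\,(\hat m_i-a)$. The variables $\zeta_i$ are bounded in $L^2$, and $\sqrt{a/h}\,/(2(1-a/h))\to\sqrt{15/16}$. Hence

$$\mathbb E\big|\xi_i-\tfrac1{20}+\sqrt{15/16}\;\zeta_i\big|\to0.$$

Since $a\to0$ and $na\to\infty$, Lindeberg's theorem shows that $(\zeta_1,\zeta_2)$ converges in law to two independent copies of $\mathsf Z$. Exchangeability and uniform integrability then give $n^{-1}\sum_i|\zeta_i|\to\mathbb E|\mathsf Z|$ in probability. Therefore

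$$T\le\tfrac1{20}+\sqrt{15/16}\;\mathbb E|\mathsf Z|+o_{\mathbb P}(1)\le0.83+o_{\mathbb P}(1).$$

The critical value eventually exceeds $0.87$, so the power tends to $0$. ∎
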